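\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\sC}{\mathsf C}
\newcommand{\EE}{\mathbb E}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\One}{\mathbf 1}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\dif}{\mathop{}\!\mathrm{d}}

\title{The exact smoothness threshold for extreme copulas with overlapping margins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Fix $1\le k<d$ and consider the convex set of $d$-dimensional copulas under which every $k$ coordinates are independent. The extreme points of its discrete analogue are essentially $k$-dimensional, which suggests that an extreme copula should have about $k$ derivatives at best. We prove that the threshold is $m=\min(2k,d)$. We construct extreme points whose partial derivatives of order $m-1$ are H\"older continuous with every exponent below $1$, whose mass has full Hausdorff dimension and which, provided $d\ne2k$, are exactly $(m-1)$-wise independent. Conversely, every extreme point of a set of probability measures with prescribed $k$-dimensional margins is carried by finitely many cylinders over Lebesgue null sets in $m$ coordinates. Thus, among the $k$-wise independent copulas with $r$ continuous derivatives in the open cube, a Baire-typical one is extreme if $r<m$, and none is extreme if $r\ge m$. We also determine the threshold for every other pattern of independent margins.
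\end{abstract}

\section{Introduction}

Let $d\ge2$. A $d$-dimensional \emph{copula} $C$ is the distribution function of a probability measure $\mu_C$ on $[0,1]^d$ with uniform univariate margins. For $1\le k<d$, let $\cC_k$ be the set of \emph{$k$-wise independent} copulas, that is, those whose $k$-dimensional margins are all uniform. This set is convex and compact. By Choquet's theorem its members are mixtures of its extreme points, and every continuous linear functional on it is optimized at an extreme point. The same holds when other $k$-dimensional margins are prescribed, as in the multistochastic transport problem of \citet{GKZ}.

Most of what is known about these extreme points concerns $k=1$; see \citet{AKM} for a survey. \citet{Lin} proved that extreme bivariate copulas are singular, and this remains true in every dimension \citep{Shortt,GB}. They may nevertheless have full support \citep{Losert,Feldman}. For $k\ge2$ the prescribed margins overlap, and the natural guide is the discrete case. On a grid with $n^d$ points, the $k$-dimensional margins impose $\binom dk n^k$ linear equations, so an extreme point has at most $\binom dk n^k$ atoms. It looks $k$-dimensional, and as soon as $n>\binom dk$ it cannot be $(k+1)$-wise independent.

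Independence of margins is also tied to smoothness. For a univariate density $f$ on $[0,1]$, \citet{LZ} study the copula $C_f$ with density
\begin{equation}\label{eq:LZ}
  f\bigl((u_1+\dots+u_d) \bmod 1\bigr).
\end{equation}
It belongs to $\cC_{d-1}$, and it has $d-1$ continuous derivatives however rough $f$ may be. (For recent work on $\cC_{d-1}$, including members with fractal support, see \citealp{DFT}, and \citealp{KST}.) Their example raises the question of how much the smoothness of a copula says about its mass. We ask whether a smooth copula can be so degenerate that it is not a mixture of two others with the same margins, and if so, how smooth it can be. The answer is governed by the number $m=\min(2k,d)$.

Our first contribution, in Section~\ref{sec:construction}, is a construction of extreme points of $\cC_k$ whose derivatives of order $m-1$ are H\"older continuous with every exponent below $1$. They give no mass to sets of Hausdorff dimension less than $d$. If $d\ne2k$, they can be taken to be exactly $(m-1)$-wise independent. For example, in dimension $21$ there is a $19$-wise independent copula with $19$ continuous derivatives which is not a mixture of two distinct $10$-wise independent copulas. Such behaviour is even typical: for $r<m$, the extreme points form a residual subset of the members of $\cC_k$ with $r$ continuous derivatives in the open cube.

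Our second contribution, in Section~\ref{sec:singular}, shows that the exponent $m$ cannot be reached. Whatever $k$-dimensional margins are prescribed, an extreme measure is carried by finitely many cylinders over null sets in $m$ coordinates. It follows that an extreme copula cannot have Lipschitz derivatives of order $m-1$ on any open set of positive mass. When $d\le2k$ the statement is ordinary singularity, as in the theorem of Lindenstrauss. When $2k<d$ it is much stronger, since it rules out many singular measures. Both the construction and this converse apply to arbitrary patterns of margins, with $m$ equal to the largest size of a union of two prescribed sets. Section~\ref{sec:examples} contains examples, and Section~\ref{sec:discussion} lists some open questions.

The proofs include the case $k=1$, but there $2k=k+1$ and the main phenomenon cannot be seen. For overlapping margins, the threshold is not found by counting constraints. It is set by the way two prescribed margins interact.

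\subsection{Notation and conventions}

Write $[d]=\{1,\dots,d\}$. For $S\subseteq[d]$, $u_S$ is the corresponding subvector of $u$, $\mu_S$ is the corresponding margin of a measure $\mu$, and $Z_S(u):=\sum_{j\in S}u_j$. A \emph{pattern} is a family $\cK$ of proper subsets of $[d]$ which contains all singletons and is closed under taking subsets. We put
\[
  m=m(\cK):=\max\{|A\cup B|:A,B\in\cK\},
\]
and call $A,B\in\cK$ \emph{partners} if $|A\cup B|=m$. Note that $m\ge2$ and that every member of $\cK$ has fewer than $m$ elements. The pattern $\cK_k$ of sets with at most $k$ elements has $m=\min(2k,d)$.

A probability measure $\mu$ on $[0,1]^d$, or its distribution function, is \emph{$\cK$-extreme} if it is an extreme point of the set of probability measures with the same \emph{$\cK$-margins} $(\mu_S)_{S\in\cK}$. Let $\cP_\cK$ be the space of sums $\sum_{S\in\cK}f_S(u_S)$ of bounded Borel functions. Extremality fails exactly when $(1\pm H)\mu$ have the $\cK$-margins of $\mu$ for some nonzero $H\in L^\infty(\mu)$ with $|H|\le1$. The Hahn--Banach theorem therefore gives the criterion of \citet{Douglas} and \citet{Lin}:
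\begin{equation}\label{eq:criterion}
  \mu\text{ is $\cK$-extreme}\iff\cP_\cK\text{ is dense in }L^1(\mu).
\end{equation}

We write $\sC^r$ and $\sC^{r,\alpha}$ for the usual smoothness and H\"older classes, and $e(t):=\exp(2\pi it)$. Unless stated otherwise, functions are real-valued. The \emph{frequencies} of a trigonometric polynomial $g=\sum_{\kappa\in\ZZ^d}\hat g(\kappa)e(\kappa\cdot u)$ are the $\kappa$ with $\hat g(\kappa)\ne0$. Its \emph{degree} is the largest $|\kappa_j|$ among them, and $\|g\|_*:=\sum_\kappa|\hat g(\kappa)|$. The \emph{support} of $\kappa$ is $\{j:\kappa_j\ne0\}$. Thus $g$ has zero $\cK$-margins if and only if none of its frequencies has its support in $\cK$.

\section{Construction of smooth extreme copulas and basic properties}\label{sec:construction}

\subsection{The construction}

We work with two patterns: the copula will be extreme with respect to $\cK$, while we control its margins on a possibly larger pattern $\cL$. Throughout, $m=m(\cK)$.

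\begin{theo}\label{thm:smooth}
Suppose that either
\begin{enumerate}
\item[(a)] $\cK$ is any pattern and $\cL=\cK$, or
\item[(b)] $\cK=\cK_k$ and $\cL=\cK_{m-1}$, where $1\le k<d$ and $d\ne2k$.
\end{enumerate}
Let $C_0$ be a copula whose density is a strictly positive trigonometric polynomial, such as the independence copula, and let $\delta>0$. There is a copula $C$ with the same $\cL$-margins as $C_0$ and the following properties.
\begin{enumerate}
\item $\cP_\cK$ is dense in $L^2(\mu_C)$. In particular, $C$ is $\cK$-extreme.
\item $C\in\sC^{m-1,\alpha}([0,1]^d)$ for every $\alpha<1$, and $\|C-C_0\|_{\sC^{m-1}}\le\delta$.
\item $\mu_C$ vanishes on every Borel set of Hausdorff dimension less than $d$.
\end{enumerate}
\end{theo}

We shall perturb the density infinitely many times, each time bringing one test function $h$ close to $\cP_\cK$. Let $\xi$ be a rapidly oscillating cosine of $Z_A$, with $A\in\cK$. After the density is multiplied by $1+2\eta h\xi$, the function $\xi/\eta$ is a nearly unbiased, very noisy estimate of $h$. The noise oscillates in the coordinates of $A$, and we estimate it in turn from the coordinates of a partner of $A$. This second perturbation oscillates in $m$ coordinates, so that integration gains $m$ derivatives, by the mechanism behind \eqref{eq:LZ}. After enough repetitions, the amplitude of the noise is only a small power of its frequency, and the noise can be cancelled outright. The use of successive oscillations of increasing frequency goes back to \citet{Nash}.

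We first introduce a norm that records the gain. For $\kappa\in\ZZ^d$, let $\kappa_{(1)}\ge\dots\ge\kappa_{(d)}$ be the numbers $\max(1,|\kappa_j|)$ in decreasing order. For $0<\theta<1$, set
\[
  W_\theta(\kappa):=\frac{\kappa_{(1)}^{m-\theta}}{\kappa_{(1)}\cdots\kappa_{(m)}},\qquad
  \|g\|_\theta:=\sum_\kappa|\hat g(\kappa)|\,W_\theta(\kappa).
\]
These norms increase as $\theta$ decreases.

\begin{lemm}\label{lem:norm}
Let $g$ be a trigonometric polynomial and $G(u):=\int_{[0,u]}g$. Then $\|G\|_{\sC^{m-1,1-\theta}([0,1]^d)}\le K_d\|g\|_\theta$, where $K_d$ depends only on $d$. Moreover, $|\int_Ig|\le t^{d-\theta}\|g\|_\theta$ for every axis-parallel cube $I\subseteq[0,1]^d$ of side $t$.
\end{lemm}

\begin{proof}
It suffices to treat $g=e(\kappa\cdot u)$. Then $G=\prod_jG_j(u_j)$, where $|G_j^{(i)}|\le(2\pi)^i\max(1,|\kappa_j|)^{i-1}$ for all $i\ge0$. The derivatives of $G$ of order $r$ are therefore bounded by $(2\pi\kappa_{(1)})^r/(\kappa_{(1)}\cdots\kappa_{(m)})$. Interpolation between $r=m-1$ and $r=m$ gives the first claim. For the second,
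\[
  \Bigl|\int_Ig\Bigr|\le t^{d-1}\min(t,1/\kappa_{(1)})\le t^{d-\theta}\kappa_{(1)}^{-\theta}\le t^{d-\theta}W_\theta(\kappa).\qedhere
\]
\end{proof}

The next lemma specifies the sets of coordinates between which the noise is passed. It is the only place where the condition $d\ne2k$ is used.

\begin{lemm}\label{lem:families}
In cases (a) and (b) there are nonempty families $\cA_1,\cA_2,\ldots\subseteq\cK$ such that
\begin{enumerate}
\item[(i)] for every $G\notin\cK$, some $A\in\cA_1$ satisfies $G\cup A\notin\cL$;
\item[(ii)] every member of $\cA_i$ has a partner in $\cA_{i+1}$;
\item[(iii)] $\cA_i$ has a single member for all large $i$.
\end{enumerate}
\end{lemm}

\begin{proof}
In case (a), let $\cA_i$ alternate between $\{A\}$ and $\{B\}$ for a pair of partners $A,B$.

In case (b), two $k$-sets $A,A'$ that differ by the exchange of one element have a common partner of size $k$. Indeed, if $d>2k$, take a $k$-set disjoint from $A\cup A'$. If $d<2k$, take a $k$-set containing the $d-k+1$ elements outside $A\cap A'$. Hence every $k$-set is joined to $[k]$ by a walk of exactly $2k$ steps, each from a $k$-set to a partner; shorter walks are padded by moving back and forth. Continue all these walks by alternating between $[k]$ and one fixed partner, and let $\cA_i$ be the set of their $i$th positions. Then (ii) and (iii) hold, and $\cA_1$ contains all $k$-sets. For (i), take a partner of a $k$-subset of $G$.
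\end{proof}

The final cancellation uses a bivariate density concentrated near the diagonal of the torus. It is a tilted version of a density of the type \eqref{eq:LZ}, in which the tilt encodes a number $b$.

\begin{lemm}\label{lem:kernel}
Let $D$ be a sufficiently large integer, $\varepsilon:=D^{-1/7}$ and $\phi(x):=\sin(2\pi x)/(2\pi\varepsilon^3)$. There is a function
\[
  \Gamma(b,x,y)=1+b\chi(x)+\sum_{1\le|p|,|q|\le D}\gamma_{pq}(b)\,e(px+qy),
\]
where $\chi$ is a trigonometric polynomial of degree at most $D$ with mean zero and $|\chi|\le1$, and the $\gamma_{pq}$ are complex polynomials of degree at most $D$, such that for all $b\in[-1,1]$,
\[
  \Gamma\ge1/D\quad\text{and}\quad\int_0^1\!\!\int_0^1\bigl(b-\phi(y)+\phi(x)\bigr)^2\,\Gamma(b,x,y)\dif x\dif y=O(\varepsilon).
\]
The implied constant is absolute.
\end{lemm}

\begin{proof}
Assume that $2\pi\varepsilon<1$, and let $\psi(x):=\cos(2\pi x)/(\cos^2(2\pi x)+\varepsilon^2)$. Then $|\psi|\le1/(2\varepsilon)$ and $|\psi'|\le2\pi/\varepsilon^2$. Let $V$ be the average of $D$ independent signs with mean $b$. Given $V$, let $X$ have density $1+\varepsilon^3V\psi'$ on the circle $\mathbb R/\ZZ$, and put $Y:=X+\varepsilon^3V\psi(X)$. The map $X\mapsto Y$ is a diffeomorphism of the circle whose derivative is the conditional density of $X$, so $Y$ is uniform. The unconditional density of $X$ is $1+\varepsilon^3b\psi'\le2$. By Taylor's formula,
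\[
  \bigl|\phi(Y)-\phi(X)-V\psi(X)\cos(2\pi X)\bigr|\le\pi\varepsilon^3\psi(X)^2\le\varepsilon.
\]
The square of $1-\psi(x)\cos(2\pi x)=\varepsilon^2/(\cos^2(2\pi x)+\varepsilon^2)$ has integral $O(\varepsilon)$, and $\EE(V-b)^2\le1/D$. Hence $\EE(b-\phi(Y)+\phi(X))^2=O(\varepsilon)$.

Now add to $X$ and $Y$ independent variables whose density is the Fej\'er kernel of degree $D$. Such a variable $F$ has $\EE|e(F)-1|^2=2/(D+1)$. Then, with probability $1/D$, replace the pair by two independent uniform variables. Each operation changes $\phi(X)$ and $\phi(Y)$ by $O(\varepsilon^{-6}/D)=O(\varepsilon)$ in mean square.

Let $\Gamma(b,\cdot,\cdot)$ be the density of the resulting pair. It is a trigonometric polynomial of degree at most $D$, and it is at least $1/D$. It depends on $b$ only through the probabilities of the values of $V$, which are polynomials of degree at most $D$. Its second margin is uniform. Its first margin is $1+b\chi$, where $\chi$ is the Fej\'er mean of $(1-1/D)\varepsilon^3\psi'$. This gives the stated expansion.
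\end{proof}

The main step of the construction is the following.

\begin{prop}\label{prop:step}
Assume (a) or (b). Let $c$ be a copula density which is a strictly positive trigonometric polynomial, let $g$ be continuous on $[0,1]^d$, and let $\theta,\delta\in(0,1)$. There are trigonometric polynomials $c'>0$ and $P\in\cP_\cK$ such that $c'$ has the same $\cL$-margins as $c$,
\[
  \|c'-c\|_\theta<\delta\quad\text{and}\quad\int(g-P)^2c'<\delta.
\]
\end{prop}

\begin{proof}
\textbf{Reduction.} Consider the functions $P_0+w/c$, where $P_0$ and $w$ are trigonometric polynomials whose frequencies have their supports in $\cK$ and outside $\cK$, respectively. These functions are dense in $L^2(c)$. Indeed, a function orthogonal in $L^2(c)$ to all $w/c$ has nonzero Fourier coefficients only at frequencies with support in $\cK$. It is then a limit of functions $P_0$, and it vanishes if it is also orthogonal to those.

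Fix $P_0$ and $h=w/c$ with $\int(g-P_0-h)^2c<\delta$. We shall construct $c'$ and $P$, depending on an integer $n\to\infty$, such that
\begin{equation}\label{eq:goal}
  \|c'-c\|_\theta\to0\quad\text{and}\quad\int(h-P)^2c'\to0.
\end{equation}
By Lemma~\ref{lem:norm}, $c'$ then converges weakly to $c$. Since $g-P_0-h$ is continuous, $c'$ and $P_0+P$ have the required properties for large $n$.

\textbf{Parameters.} Let $\beta:=(m-\theta/2)/(m-\theta)$, so that $0<\beta-1<\theta/2$. Fix $J\ge1$ so large that $\cA_J$ has a single member and
\[
  (\beta-1)\beta^J>d(J+4)(1+21m\beta J).
\]
From now on $n$ is large, and implied constants may depend on everything except $n$. Put
\[
  N_i:=\lceil n^{\beta^i}\rceil\quad(i\ge0),\qquad\eta:=N_1^{-m},\qquad D:=\eta^{-21J}.
\]
Then $N_{i-1}=o(N_i)$, and the choice of $J$ gives
\begin{equation}\label{eq:scales}
  DN_J=o(N_{J+1}),\qquad DN_{J+1}=o(N_{J+2}),\qquad(nD)^{d(J+4)}=o\bigl(N_J^{\theta/2}\bigr).
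\end{equation}
Suppose that a frequency $\kappa$ has at least $m$ coordinates of modulus at least $N_i/2$, and that all its coordinates are $O(\Lambda N_{i+1})$, where $\Lambda\ge1$. Members of $\cL$ have fewer than $m$ elements and $\beta(m-\theta)=m-\theta/2$, so
\begin{equation}\label{eq:gain}
  \text{the support of $\kappa$ is not in $\cL$}\quad\text{and}\quad W_\theta(\kappa)=O\bigl(\Lambda^mN_i^{-\theta/2}\bigr).
\end{equation}
Let $h_n$ be the Fourier partial sum of $h$ of degree $n$, and let $z:=ch_n-w=c(h_n-h)$. Since $h$ is smooth and periodic, $\|h_n-h\|_*$ and $\|z\|_*$ decay faster than any power of $n$. Finally, assign distinct positive integers $t_A$ to the sets $A\in\cK$, and write $\xi_{i,A}:=\cos(2\pi t_AN_iZ_A)\in\cP_\cK$.

\textbf{Passing the noise along.} Start from $c_0:=c$, $a_0:=h_n$ and $w_0:=w$. For $i=1,\dots,J$, split $w_{i-1}=\sum_{A\in\cA_i}w_{i-1,A}$ by assigning each pair of frequencies $\pm\kappa$ to one set $A$, according to a rule given below. Define
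\[
  c_i:=c_{i-1}+2\eta\sum_{A\in\cA_i}w_{i-1,A}\,\xi_{i,A},\qquad
  a_i:=\eta a_{i-1}-\sum_{A\in\cA_i}\xi_{i,A},\qquad
  w_i:=c_ia_i-\eta^iz.
\]
By induction, $c_i$, $a_i$ and $w_i$ have degree $O(N_i)$ and bounded $\|\cdot\|_*$ norms. In particular $\|c_i-c\|_\infty=O(\eta)$ and $|a_J|\le2^d$. Expanding $c_ia_i$ and using $c_{i-1}a_{i-1}=w_{i-1}+\eta^{i-1}z$, we find
\[
  w_i=\sum_{A\in\cA_i}\Bigl\{(2\eta^2a_{i-1}w_{i-1,A}-c_{i-1})\,\xi_{i,A}
  +\eta w_{i-1,A}\,(1-2\xi_{i,A}^2)
  -2\eta w_{i-1,A}\sum_{A'\in\cA_i\setminus\{A\}}\xi_{i,A}\xi_{i,A'}\Bigr\}.
\]
As $t_A\ne t_{A'}$, every frequency of $\xi_{i,A}$, $1-2\xi_{i,A}^2$ or $\xi_{i,A}\xi_{i,A'}$ has modulus at least $N_i$ in each coordinate of $A$. The factors multiplying these functions have degree $O(N_{i-1})$. Therefore,
\begin{equation}\label{eq:large}
  \text{for every frequency $\kappa$ of $w_i$, some $A\in\cA_i$ satisfies }\min_{j\in A}|\kappa_j|\ge N_i/2.
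\end{equation}

We can now give the rule. For $i=1$, a frequency of $w$ has a support $G\notin\cK$, and we assign it to a set $A\in\cA_1$ with $G\cup A\notin\cL$. The resulting frequencies of $c_1-c_0$ have support $G\cup A$, and $\|c_1-c_0\|_\theta=O(\eta N_1^{m-\theta})\to0$. For $i\ge2$, we assign a frequency of $w_{i-1}$ to a partner in $\cA_i$ of the member of $\cA_{i-1}$ provided by \eqref{eq:large}. Every frequency of $c_i-c_{i-1}$ then has $m$ coordinates of modulus at least $N_{i-1}/2$, and \eqref{eq:gain} applies with $\Lambda=1$. We conclude that $c_J$ has the same $\cL$-margins as $c$, and that $\|c_J-c\|_\theta\to0$.

\textbf{Cancelling the noise.} Let $\cA_J=\{B\}$ and let $B'$ be a partner of $B$; both sets are nonempty. With $\Gamma$, $\chi$ and $\phi$ from Lemma~\ref{lem:kernel}, define the following functions of $u$:
\[
  b:=2^{-d}a_J,\qquad x:=N_{J+1}Z_{B'},\qquad y:=N_{J+2}Z_B,\qquad
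  c':=c_J\,\Gamma(b,x,y)-2^{-d}\eta^Jz\,\chi(x).
\]
Since $\Gamma\ge1/D$ and $z$ decays faster than any power of $n$, we have $c'>0$. Moreover,
\[
  c'-c_J=2^{-d}w_J\,\chi(x)+\sum_{1\le|p|,|q|\le D}c_J\,\gamma_{pq}(b)\,e(px+qy).
\]
By \eqref{eq:large}, the frequencies of the first term have modulus at least $N_J/2$ in every coordinate of $B\cup B'$, and they are $O(DN_{J+1})$. In the sum, $c_J\gamma_{pq}(b)$ has degree $O(DN_J)$. So by \eqref{eq:scales}, the frequencies of the sum have modulus at least $N_{J+1}/2$ in every coordinate of $B\cup B'$, and they are $O(DN_{J+2})$. In both cases \eqref{eq:gain} applies with $\Lambda=D$. Hence $c'$ has the same $\cL$-margins as $c$.

By construction, every frequency of $c'-c_J$ has the form $\kappa^0+\sum_{i=1}^{J+2}N_i\kappa^i$, where the vectors $\kappa^i\in\ZZ^d$ have entries $O(nD)$. There are $O((nD)^{d(J+3)})$ such frequencies. Each Fourier coefficient of $c'-c_J$ has modulus at most $2$, because $c'$ and $c_J$ are probability densities. Using $m\le d$ and \eqref{eq:scales}, we obtain
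\[
  \|c'-c_J\|_\theta=O\bigl((nD)^{d(J+3)}D^mN_J^{-\theta/2}\bigr)\to0.
\]
This proves the first half of \eqref{eq:goal}.

\textbf{The approximation.} Set
\[
  P:=\sum_{i=1}^J\eta^{-i}\sum_{A\in\cA_i}\xi_{i,A}+2^d\eta^{-J}\bigl(\phi(y)-\phi(x)\bigr)\in\cP_\cK.
\]
The recursion for $a_i$ gives $h_n-P=2^d\eta^{-J}(b-\phi(y)+\phi(x))$. Expand
\[
  \bigl(b-\phi(y)+\phi(x)\bigr)^2\,\Gamma(b,x,y)=\sum_{|p|,|q|\le D+2}\omega_{pq}(b)\,e(px+qy),
\]
where the $\omega_{pq}$ are polynomials of degree at most $D+2$. Multiply by $c_J$ and integrate over $u$. By \eqref{eq:scales}, every term with $(p,q)\ne(0,0)$ has integral zero. By Lemma~\ref{lem:kernel}, $\omega_{00}(b)=O(D^{-1/7})=O(\eta^{3J})$. Thus $\int(h_n-P)^2c_J\Gamma(b,x,y)=O(\eta^J)$. The term of $c'$ containing $z$ contributes $o(1)$, since $\|P\|_\infty$ is bounded by a power of $n$. As $h_n\to h$ uniformly, the second half of \eqref{eq:goal} follows.
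\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Let $g_1,g_2,\dots$ run through a uniformly dense set of continuous functions on $[0,1]^d$, with each function repeated infinitely often. Let $c^{(0)}$ be the density of $C_0$. By Proposition~\ref{prop:step}, we can choose recursively trigonometric polynomials $c^{(j)}>0$, all with the same $\cL$-margins, and $P_j\in\cP_\cK$, such that
\[
  \|c^{(j)}-c^{(j-1)}\|_{1/(j+1)}\le2^{-j}\delta/K_d\quad\text{and}\quad\int(g_i-P_i)^2c^{(j)}<1/i\quad\text{for all }i\le j.
\]
For $i<j$ the last inequality is inherited from $c^{(j-1)}$ when the increment is small enough, since convergence in $\|\cdot\|_\theta$ implies weak convergence.

The sequence $c^{(j)}$ is Cauchy in every norm $\|\cdot\|_\theta$. By Lemma~\ref{lem:norm}, the corresponding copulas converge to a copula $C$ which has the required margins and satisfies property 2. Weak convergence gives $\int(g_i-P_i)^2\dif\mu_C\le1/i$, which together with \eqref{eq:criterion} proves property 1. Finally, for every $\theta$, cubes of side $t$ have $\mu_C$-measure at most $t^{d-\theta}\sup_j\|c^{(j)}\|_\theta$. Hence $\mu_C$ vanishes on sets of Hausdorff dimension less than $d-\theta$.
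\end{proof}

\subsection{Some properties of smooth extreme copulas}

The copulas just constructed are the rule in their smoothness class. For an integer $r\ge0$, let $\cC^r(\cL)$ be the set of copulas with uniform $\cL$-margins that are of class $\sC^r$ on $(0,1)^d$. We give it the topology of locally uniform convergence of all derivatives of order at most $r$. Copulas are uniformly Lipschitz, so this convergence implies uniform convergence on $[0,1]^d$. Hence $\cC^r(\cL)$ is closed in a Fr\'echet space, and Baire's theorem applies to it.

\begin{coro}\label{cor:typical}
Assume (a) or (b), and let $r<m$. The $\cK$-extreme copulas contain a dense $G_\delta$ subset of $\cC^r(\cL)$.
\end{coro}

\begin{proof}
With $g_i$ as above, the set
\[
  \bigcap_{i\ge1}\ \bigcup_{P\in\cP_\cK\text{ continuous}}\Bigl\{C\in\cC^r(\cL):\int(g_i-P)^2\dif\mu_C<2/i\Bigr\}
\]
is a $G_\delta$ consisting of $\cK$-extreme copulas. By the proof of Theorem~\ref{thm:smooth}, its closure contains every member of $\cC^r(\cL)$ whose density is a strictly positive trigonometric polynomial. It remains to show that these members are dense.

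Let $C\in\cC^r(\cL)$, let $\lambda$ be Lebesgue measure on the cube, and let $0<\varepsilon<1/2$. Push $\mu_C-\lambda$ forward under the map $u_j\mapsto\varepsilon+(1-2\varepsilon)u_j$, $j\in[d]$. Convolve the result with a smooth probability density compactly supported in $(-\varepsilon,\varepsilon)^d$. This gives a smooth function $s\ge-(1-2\varepsilon)^{-d}$ with zero $\cL$-margins and compact support in $(0,1)^d$. The function $1+(1-2\varepsilon)^{d+1}s\ge2\varepsilon$ is the density of a copula which tends to $C$ in $\cC^r(\cL)$ as $\varepsilon\to0$. Its Fourier partial sums have uniform $\cL$-margins, converge to it with all derivatives, and are eventually positive.
\end{proof}

\begin{rem}
The copulas of Theorem~\ref{thm:smooth} satisfy the first-order condition under which the empirical copula process has a Gaussian limit \citep[Proposition 3.1]{Segers}. If $m\ge3$, they also satisfy the second-order Condition 4.1 of that paper. From the point of view of regression, however, they are as degenerate as possible. Let $d>2k$. By case (b), there is a smooth distribution of $(2k-1)$-wise independent covariates under which \emph{every} square-integrable regression function is a limit of models with interactions of order at most $k$.
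\end{rem}

\section{Singularity of extreme measures}\label{sec:singular}

We now show that the exponent $m$ is optimal. In this section the prescribed margins are arbitrary. Write $\cK^{(2)}:=\{A\cup B:A,B\in\cK\}$.

\begin{theo}\label{thm:singular}
Let $\cK$ be a pattern and let $\mu$ be a $\cK$-extreme probability measure on $[0,1]^d$. There are Lebesgue null Borel sets $F_R\subseteq[0,1]^R$, $R\in\cK^{(2)}$, such that
\[
  \mu\Bigl(\bigcup_{R\in\cK^{(2)}}\{u:u_R\in F_R\}\Bigr)=1.
\]
\end{theo}

Only the maximal members of $\cK^{(2)}$ are needed in the union; for $\cK_k$, these are the sets of size $\min(2k,d)$. A unique minimizer of $\int g\dif\mu$ under prescribed $\cK$-margins is $\cK$-extreme. So the theorem also applies to every uniquely solvable transport problem with these constraints and a bounded Borel cost $g$.

\begin{coro}\label{cor:rough}
A $\cK$-extreme copula $C$ is not of class $\sC^{m-1,1}$ on any open subset of $(0,1)^d$ of positive $\mu_C$-measure. In particular, it is not of class $\sC^m$ on $(0,1)^d$.
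\end{coro}

\begin{proof}
Otherwise, the open set contains a closed box $I$ with $\mu_C(I)>0$. Let $1\le|R|\le m$, and for $j\in R$ let $I_j$ be a subinterval of the $j$th side of $I$. The measure of $\{u\in I:u_j\in I_j\text{ for }j\in R\}$ is a signed sum of $2^{d-|R|}$ mixed differences of $C$ of order $|R|$. Each is $O(\prod_{j\in R}|I_j|)$. Hence the restriction of $\mu_C$ to $I$ has absolutely continuous $\cK^{(2)}$-margins, contradicting Theorem~\ref{thm:singular}.
\end{proof}

By \eqref{eq:criterion}, Theorem~\ref{thm:singular} is a statement about sums of functions of few variables failing to be dense. Results of this kind for superpositions with differentiable inner maps are due to \citet{VH} and \citet{Fridman}; here no differentiable structure is available. The difficulty is that the summands of an approximation may be huge and cancel one another, so that they cannot be estimated separately. We shall estimate orthogonal projections instead, in a finite model and with constants that do not depend on its size.

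\subsection{A finite model}

Let $p$ be a measure on $[n]^d$ of total mass at most $1$ such that, for some $K\ge1$,
\begin{equation}\label{eq:bounded}
  p_R(z)\le Kn^{-|R|}\qquad\text{for all }R\in\cK^{(2)}\text{ and }z\in[n]^R.
\end{equation}
Let $X:=\{x:p(x)>0\}$, and give $\ell^2(X)$ its standard inner product and basis $(\delta_x)$. For a weight $\rho:X\to[0,1]$ and $T\subseteq[d]$, let $E_T$ be the orthogonal projection onto
\[
  \cH_T:=\Bigl\{\sqrt{\rho p}\sum_{S\in\cK,\ S\supseteq T}f_S(x_S):\ f_S\text{ arbitrary}\Bigr\}.
\]
These spaces decrease as $T$ grows, and they are zero for $T\notin\cK$. Define operators $Q_T$ by the equivalent relations
\[
  Q_T=\sum_{S\supseteq T}(-1)^{|S\setminus T|}E_S,\qquad E_T=\sum_{S\supseteq T}Q_S.
\]
This is the inclusion--exclusion formula of \citet{Hoeffding}, taken over supersets instead of subsets. The operator $Q_T$ need not be a projection, but it is symmetric and its range lies in $\cH_T$. For $S\supseteq T$, the space $\cH_S$ is invariant under multiplication by functions of $x_T$. Hence $Q_T$ commutes with these multiplications, and $Q_T\delta_x$ is supported on $\{y:y_T=x_T\}$. Put
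\[
  \tau_T(x):=\|Q_T\delta_x\|^2,
\]
so that $\sum_x\tau_T(x)=\|Q_T\|_\HS^2$ is the squared Hilbert--Schmidt norm.

Our first lemma turns pointwise bounds for larger sets into an average bound for $T$.

\begin{lemm}\label{lem:HS}
Let $T\in\cK$, and suppose that $\tau_S\le Mn^{|S|}p$ on $X$ for all $S\supsetneq T$. Then
\[
  \sum_x\tau_T(x)\le(1+64^dKM^2)\,n^{|T|}.
\]
\end{lemm}

\begin{proof}
Let $A,B\in\cK$ strictly contain $T$. The matrix entry $Q_A^2(x,y)=\langle Q_A\delta_x,Q_A\delta_y\rangle$ vanishes unless $x_A=y_A$, and its modulus is at most $Mn^{|A|}\sqrt{p(x)p(y)}$. The same holds for $B$. By \eqref{eq:bounded},
\begin{equation}\label{eq:product}
  \|Q_AQ_B\|_\HS^2=\sum_{x,y}Q_A^2(x,y)\,Q_B^2(x,y)\le M^2n^{|A|+|B|}\sum_zp_{A\cup B}(z)^2\le KM^2n^{|A\cap B|}.
\end{equation}
Next, for $B\supsetneq T$, inclusion--exclusion gives
\[
  \sum_{A:\ A\cap B=T}Q_A=\sum_{T\subseteq S\subseteq B}(-1)^{|S\setminus T|}E_S.
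\]
Each $E_S$ on the right is the identity on $\cH_B$, so the right side vanishes on $\cH_B$. Therefore
\begin{equation}\label{eq:identity}
  Q_TQ_B=-\sum_{A\supsetneq T,\ A\cap B=T}Q_AQ_B.
\end{equation}

Let $\cG:=\sum_{S\supsetneq T}\cH_S$. Let $\widetilde\cG:=\bigoplus_{S\supsetneq T}\cH_S$ be the external orthogonal sum, and let $\Sigma:\widetilde\cG\to\cG$ be the summation map. Define an operator $L$ on $\widetilde\cG$ by
\[
  (Lv)_A:=-\sum_{S\supsetneq T}\ \sum_{B\supseteq S,\ A\cap B=T}Q_AQ_Bv_S\in\cH_A.
\]
Since $v_S=\sum_{B\supseteq S}Q_Bv_S$, the identity \eqref{eq:identity} shows that $Q_T\Sigma=\Sigma L$. There are at most $8^d$ triples $(A,B,S)$, so \eqref{eq:product} yields $\|L\|_\HS^2\le64^dKM^2n^{|T|}$.

The map $\Sigma$ may be very badly conditioned, but this has no effect on eigenvalues. The space $\cG$ is invariant under $Q_T$, and $Q_T|_\cG$ is similar to the operator induced by $L$ on $\widetilde\cG/\ker\Sigma$. Its eigenvalues, with multiplicity, are thus among those of $L$. Schur's inequality states that the squared moduli of the eigenvalues of $L$ sum to at most $\|L\|_\HS^2$. As $Q_T$ is symmetric, it follows that $\|Q_T|_\cG\|_\HS^2\le\|L\|_\HS^2$.

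Finally, $Q_T$ vanishes on $\cH_T^\perp$. It is the identity on the orthogonal complement of $\cG$ in $\cH_T$, which has dimension at most $n^{|T|}$.
\end{proof}

To pass from average bounds back to pointwise bounds, we lower the weight on a small set. For a single projection this is the reweighting lemma of \citet[Theorem 2]{Cohen}. A related combination of rescaling and Hilbert--Schmidt estimates underlies the rank bounds of \citet{BDWY}. The proof of \citet{Cohen} uses the fact that lowering one weight raises the scores of all other points. We have no such monotonicity for $\tau_T$, and use a fixed point argument instead.

\begin{lemm}\label{lem:reweight}
For each $\gamma\in(0,1)$ there is a constant $M$, depending only on $d$, $K$ and $\gamma$, and a weight $\rho:X\to[0,1]$, such that $p(\{\rho<1\})\le\gamma$ and $\tau_T\le Mn^{|T|}p$ on $X$ for all $T\in\cK$.
\end{lemm}

\begin{proof}
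\textbf{Continuity.} Clearly $\tau_T(x)=0$ when $\rho(x)=0$. We claim that $\tau_T(x)$ is a continuous function of $\rho$ on the set of weights with $\rho(x)>0$. It suffices to prove this for the vectors $E_S\delta_x$. Write $\cH_S=\sqrt\rho\,V$, where the space $V$ does not depend on $\rho$. Let $\rho^{(i)}\to\rho$ and $Y:=\{\rho>0\}$. Consider any subsequence along which the projections onto $\sqrt{\rho^{(i)}}\,V$ converge. Their limit is the projection onto a space $V'\supseteq\sqrt\rho\,V$.

Each $v'\in V'$ is a limit of vectors $\sqrt{\rho^{(i)}}\,v_i$ with $v_i\in V$. The restrictions $v_i|_Y$ then converge in the finite-dimensional space $V|_Y$, so $\One_Yv'\in\sqrt\rho\,V$. Hence $V'$ is the orthogonal sum of $\sqrt\rho\,V$ and a space of vectors that vanish on $Y$. For $x\in Y$, the projections of $\delta_x$ onto $V'$ and onto $\sqrt\rho\,V$ therefore agree. This proves the claim.

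\textbf{Equilibria.} For $0\le l<d$, put
\[
  \sigma_l(x):=\frac1{n^lp(x)}\sum_{|T|=l}\tau_T(x).
\]
Define $M_d:=1$ and $M_l:=2^dd\,(1+64^dKM_{l+1}^2)/\gamma$, so that $M_d\le\dots\le M_0$. Given $\varepsilon=(\varepsilon_0,\dots,\varepsilon_{d-1})\in[0,1)^d$, consider functions $\rho_l:X\to[\varepsilon_l,1]$, and compute all $\sigma_l$ with the weight $\rho:=\rho_0\cdots\rho_{d-1}$. Call $(\rho_l)$ an \emph{$\varepsilon$-equilibrium} if, for every $l$ and every $x$ with $\rho(x)>0$,
\[
  \rho_l(x)<1\implies\sigma_l(x)\ge M_l,\qquad\rho_l(x)>\varepsilon_l\implies\sigma_l(x)\le M_l.
\]
By the continuity just proved, a limit of equilibria is an equilibrium for the limiting $\varepsilon$. If all $\varepsilon_l$ are positive, an equilibrium exists. Indeed, the map that replaces each $\rho_l(x)$ by the point of $[\varepsilon_l,1]$ nearest to $\rho_l(x)+M_l-\sigma_l(x)$ is then continuous. It has a fixed point by Brouwer's theorem, and any fixed point is an equilibrium.

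\textbf{Removing the lower bounds.} We prove the following by downward induction on $l=d,\dots,0$. Whenever $\varepsilon_j>0$ for $j<l$ and $\varepsilon_j=0$ for $j\ge l$, there is an $\varepsilon$-equilibrium with
\begin{equation}\label{eq:loss}
  p\Bigl(\bigcup_{j\ge l}\{\rho_j<1\}\Bigr)\le\frac{(d-l)\gamma}d.
\end{equation}
The case $l=d$ has just been established. Assume the statement for $l+1$, and take the equilibrium it provides for some $\varepsilon_l>0$. For $j>l$ we have $\sigma_j\le M_j\le M_{l+1}$ everywhere: either $\rho(x)=0$, or $\rho_j(x)>0=\varepsilon_j$. Lemma~\ref{lem:HS} therefore gives
\[
  \sum_xp(x)\sigma_l(x)\le2^d(1+64^dKM_{l+1}^2)=\gamma M_l/d.
\]
If $\rho_l(x)<1$ and $\rho_j(x)=1$ for all $j>l$, then $\rho(x)>0$ and so $\sigma_l(x)\ge M_l$. Such points have total mass at most $\gamma/d$. Hence \eqref{eq:loss} holds for this equilibrium.

Now let $\varepsilon_l\to0$ along a sequence for which the equilibria converge. The set in \eqref{eq:loss} for the limit is eventually contained in the corresponding set for the approximants. So \eqref{eq:loss} passes to the limit, completing the induction. The case $l=0$ proves the lemma with $M=M_0$.
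\end{proof}

\subsection{Return to the unit cube}

\begin{proof}[Proof of Theorem~\ref{thm:singular}]
Let $F_R$ be a null set carrying the singular part of $\mu_R$, and let $q_R$ be a finite density of its absolutely continuous part. If the conclusion fails, then for some $K\ge1$ the set
\[
  \Omega:=\{u:u_R\notin F_R\text{ and }q_R(u_R)\le K\text{ for all }R\in\cK^{(2)}\}
\]
has positive measure, say $\mu(\Omega)=4\gamma$. The restriction $\nu$ of $\mu$ to $\Omega$ has $\cK^{(2)}$-margins with densities at most $K$. Let $M$ be the constant of Lemma~\ref{lem:reweight}, and let $N$ be a power of $2$, to be chosen later.

Partition $[0,1]^d$ into dyadic cubes $I$ of side $1/N$. Dyadic step functions are dense in each $L^1(\mu_S)$. By \eqref{eq:criterion}, we can therefore find $P_I\in\cP_\cK$, whose summands are dyadic step functions, such that
\begin{equation}\label{eq:approx}
  |P_I-\One_I|\le1/N\quad\text{for all }I
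\end{equation}
outside a set of $\mu$-measure at most $2\gamma$. Choose a power of two $n\ge N$ such that all summands are constant on dyadic cells of side $1/n$, and identify these cells with $[n]^d$. Let $p(x)$ be the $\nu$-measure of the cell $x$ if \eqref{eq:approx} holds on it, and let $p(x)=0$ otherwise. Then $p$ satisfies \eqref{eq:bounded} and has mass at least $2\gamma$.

Take $\rho$ from Lemma~\ref{lem:reweight}. There is a point $x\in X$ with $\rho(x)=1$. Let $I$ be the cube containing it, and put $v:=\sqrt{\rho p}\,P_I\in\cH_\emptyset$. By \eqref{eq:approx}, $v^2\le2p\,(\One_I+N^{-2})$ on $X$. Given $T\in\cK$, choose $j\notin T$. The coordinate $y_j$ takes $n/N$ values on $I$, so \eqref{eq:bounded} for $T\cup\{j\}$ and for $T$ gives
\[
  \sum_{y:\ y_T=x_T}v(y)^2\le2Kn^{-|T|}\Bigl(\frac1N+\frac1{N^2}\Bigr)\le\frac{4Kn^{-|T|}}N.
\]
The vector $Q_T\delta_x$ is supported on $\{y:y_T=x_T\}$ and has squared norm at most $Mn^{|T|}p(x)$. Since $v=\sum_{T\in\cK}Q_Tv$, the Cauchy--Schwarz inequality yields
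\[
  \Bigl(1-\frac1N\Bigr)\sqrt{p(x)}\le v(x)=\sum_{T\in\cK}\langle v,Q_T\delta_x\rangle\le2^{d+1}\sqrt{\frac{KM}N}\,\sqrt{p(x)}.
\]
As $M$ does not depend on $N$ or $n$, this is false when $N$ is large enough.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Simple examples}

The copulas $C_f$ of \eqref{eq:LZ} have densities, so they are not extreme for any pattern. Replacing $f$ by a point mass gives the uniform distribution on a level set of $Z_{[d]}\bmod1$. This is an extreme point of $\cC_{d-1}$, because the last coordinate is a function of the others. It is carried by a set of dimension $d-1$, as the discrete count predicts. Theorem~\ref{thm:smooth} provides extreme points of $\cC_{d-1}$ of dimension $d$ which keep the $d-1$ continuous derivatives of $C_f$. By case (b), they can be chosen to be extreme in the much larger set $\cC_{\lfloor d/2\rfloor+1}$. By Theorem~\ref{thm:singular}, no member of $\cC_{d-1}$ is extreme in $\cC_k$ for $k<d/2$.

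The same family shows that the condition $d\ne2k$ cannot simply be deleted from Theorem~\ref{thm:smooth}(b). Let $d=6$ and $k=3$, and suppose that $C\in\cC_5$ and that $\cP_{\cK_3}$ is dense in $L^2(\mu_C)$. Two distinct characters $e(\kappa\cdot u)$ are orthogonal unless their supports cover $[6]$. So complex $L^2(\mu_C)$ is the orthogonal sum of twelve closed spans of characters. Ten correspond to the pairs of complementary supports of size three, one to the support $\{1,2\}$, and one to all other supports of size at most two. Consider
\[
  g_i:=e\bigl(u_3+u_4+2u_5+2u_6-iZ_{[6]}\bigr),\qquad i=0,1,2.
\]
Their supports are the complements of $\{1,2\}$, $\{3,4\}$ and $\{5,6\}$. Every triple contains exactly one element of at least one of these pairs. It follows that each of the twelve spaces is orthogonal to some $g_i$, and hence
\[
  1=\|g_0\|^2\le12\max_i\|g_0-g_i\|^2\le48\int|e(Z_{[6]})-1|^2\dif\mu_C.
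\]
This fails for all $C$ near $C_f$ if $f$ is a positive trigonometric polynomial concentrated near $0$ modulo $1$.

\subsection{An explicit extreme measure}

We next show that no maximal member of $\cK^{(2)}$ can be omitted from Theorem~\ref{thm:singular}. Such a set can be written as $R=A\cup B$ with $A,B\in\cK$ disjoint and nonempty.

\begin{prop}
There is a $\cK$-extreme probability measure on $[0,1]^d$ whose margin on every set $S\not\supseteq R$ has a density bounded by $4$.
\end{prop}

\begin{proof}
Expand each coordinate in the mixed radix whose $i$th base is $L_i:=2^i$. List the cells of all generations as $I_1=[0,1]^d,I_2,\dots$, in order of generation. Membership in $I_i$ is then determined by the first $i-1$ digit vectors. Given these, draw the $i$th digit vector $v\in\{0,\dots,L_i-1\}^d$ of a random point $U$ uniformly among the solutions of
\[
  \bigl(Z_B(v)\bmod L_i\bigr)-\bigl(Z_A(v)\bmod L_i\bigr)=\One_{I_i}(U),
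\]
where residues are taken in $\{0,\dots,L_i-1\}$.

These solutions make up a fraction at least $1-1/L_i$ of the solutions of the corresponding congruence modulo $L_i$. Under the uniform distribution on the latter, $v_S$ is uniform whenever $S\not\supseteq R$. Hence $U_S$ has a density bounded by $\prod_{i\ge1}(1-2^{-i})^{-1}<4$. In particular, each coordinate almost surely determines its digits. The displayed equation then shows that every $\One_{I_i}$ agrees almost surely with a member of $\cP_\cK$. By \eqref{eq:criterion}, the law of $U$ is $\cK$-extreme.
\end{proof}

\section{Discussion}\label{sec:discussion}

Corollaries~\ref{cor:typical} and~\ref{cor:rough} give a dichotomy for every pattern $\cK$. Among the copulas with uniform $\cK$-margins and $r$ continuous derivatives in the open cube, a typical one is $\cK$-extreme if $r<m(\cK)$, and none is if $r\ge m(\cK)$. On the H\"older scale, extreme copulas exist in $\sC^{m-1,\alpha}$ for all $\alpha<1$ and not for $\alpha=1$. We have not determined which moduli of continuity between these classes are possible for overlapping margins. Unions of two prescribed sets appear in both proofs for related reasons. In the construction, two summands cancel each other through a dependence that is visible only on the union of their coordinates. In \eqref{eq:product}, a bounded density on that union limits such cancellation.

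Several questions remain. When $d=2k\ge4$, our extreme points have the optimal smoothness, and their $(d-1)$-dimensional margins have continuous densities as close to $1$ as desired. We do not know whether $\cC_{d-1}$ always contains an extreme point of $\cC_k$ in this case. Next, Theorem~\ref{thm:singular} allows arbitrary margins, whereas Theorem~\ref{thm:smooth} starts from a positive trigonometric polynomial. It would be useful to know which other systems of margins admit equally smooth extreme points. Finally, an extreme point need not be the unique optimizer of a continuous cost. \citet{GKZ} ask whether solutions of multistochastic transport problems must have a fractal structure when the set of competitors is rich. One precise version of their question is whether, for $k\ge2$, a copula as smooth and as diffuse as those of Theorem~\ref{thm:smooth} can be such a unique optimizer.

\begin{thebibliography}{99}

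\bibitem[Ahmad et~al.(2011)]{AKM}
Ahmad, N., H.~K. Kim, and R.~J. McCann (2011).
\newblock Optimal transportation, topology and uniqueness.
\newblock {\em Bulletin of Mathematical Sciences\/}~{\em 1}, 13--32.

\bibitem[Barak et~al.(2011)]{BDWY}
Barak, B., Z.~Dvir, A.~Wigderson, and A.~Yehudayoff (2011).
\newblock Rank bounds for design matrices with applications to combinatorial geometry and locally correctable codes.
\newblock In {\em Proceedings of the 43rd ACM Symposium on Theory of Computing}, pp.\ 519--528.

\bibitem[Cohen et~al.(2014)]{Cohen}
Cohen, M.~B., Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng, and A.~Sidford (2014).
\newblock Uniform sampling for matrix approximation.
\newblock arXiv:1408.5099.

\bibitem[Dietrich et~al.(2026)]{DFT}
Dietrich, N.~P., J.~Fern\'andez~S\'anchez, and W.~Trutschnig (2026).
\newblock On $d$-stochastic measures with fractal support and uniform $(d-1)$-marginals, and related results.
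\newblock arXiv:2604.08505.

\bibitem[Douglas(1964)]{Douglas}
Douglas, R.~G. (1964).
\newblock On extremal measures and subspace density.
\newblock {\em Michigan Mathematical Journal\/}~{\em 11}, 243--246.

\bibitem[Feldman(1992)]{Feldman}
Feldman, D. (1992).
\newblock Extreme doubly stochastic measures with full support.
\newblock {\em Proceedings of the American Mathematical Society\/}~{\em 114}, 919--922.

\bibitem[Fridman(1972)]{Fridman}
Fridman, B.~L. (1972).
\newblock A nowhere dense space of linear superpositions of functions of several variables.
\newblock {\em Mathematics of the USSR-Izvestiya\/}~{\em 6\/}(4), 807--837.

\bibitem[Ghosh and Bhandari(2017)]{GB}
Ghosh, P.~P. and S.~K. Bhandari (2017).
\newblock Characterization of extreme copulas.
\newblock arXiv:1709.02472.

\bibitem[Gladkov et~al.(2022)]{GKZ}
Gladkov, N.~A., A.~V. Kolesnikov, and A.~P. Zimin (2022).
\newblock The multistochastic Monge--Kantorovich problem.
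\newblock {\em Journal of Mathematical Analysis and Applications\/}~{\em 506}, 125666.

\bibitem[Hoeffding(1948)]{Hoeffding}
Hoeffding, W. (1948).
\newblock A class of statistics with asymptotically normal distribution.
\newblock {\em Annals of Mathematical Statistics\/}~{\em 19}, 293--325.

\bibitem[Kokol~Bukov\v{s}ek et~al.(2026)]{KST}
Kokol~Bukov\v{s}ek, D., N.~Stopar, and W.~Trutschnig (2026).
\newblock How far are $d$-dimensional copulas with uniform $(d-1)$-marginals from (total) independence?
\newblock arXiv:2608.18286.

\bibitem[Lalancette and Zimmerman(2022)]{LZ}
Lalancette, M. and R.~Zimmerman (2022).
\newblock A new family of smooth copulas with arbitrarily irregular densities.
\newblock arXiv:2204.04336.

\bibitem[Lindenstrauss(1965)]{Lin}
Lindenstrauss, J. (1965).
\newblock A remark on extreme doubly stochastic measures.
\newblock {\em American Mathematical Monthly\/}~{\em 72}, 379--382.

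\bibitem[Losert(1982)]{Losert}
Losert, V. (1982).
\newblock Counterexamples to some conjectures about doubly stochastic measures.
\newblock {\em Pacific Journal of Mathematics\/}~{\em 99\/}(2), 387--397.

\bibitem[Nash(1954)]{Nash}
Nash, J. (1954).
\newblock $C^1$ isometric imbeddings.
\newblock {\em Annals of Mathematics\/}~{\em 60}, 383--396.

\bibitem[Segers(2012)]{Segers}
Segers, J. (2012).
\newblock Asymptotics of empirical copula processes under non-restrictive smoothness assumptions.
\newblock {\em Bernoulli\/}~{\em 18\/}(3), 764--782.

\bibitem[Shortt(1986)]{Shortt}
Shortt, R.~M. (1986).
\newblock The singularity of extremal measures.
\newblock {\em Real Analysis Exchange\/}~{\em 12}, 205--215.

\bibitem[Vitushkin and Henkin(1967)]{VH}
Vitushkin, A.~G. and G.~M. Henkin (1967).
\newblock Linear superpositions of functions.
\newblock {\em Russian Mathematical Surveys\/}~{\em 22\/}(1), 77--125.

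\end{thebibliography}

\end{document}
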